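# Critical Motions in 3-D Relative Localization with Angle and Self-Displacement Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

We classify the motions for which inter-robot angles and self-displacements fail to determine the relative positions and orientations of a multi-robot system. We assume that the robots share a vertical direction, that each moves horizontally, and that neighbors and three reference robots are never vertically aligned. The sensing graphs must satisfy a rigidity condition, which holds for non-degenerate tetrahedra joined along edges. The motion need not be generic, and any number of robots (at least three) and time instants (at least two) is allowed.

The classification is governed by a 3-by-3 excitation matrix. If its rank is two, the system is localizable. If its rank is one, the false solutions correspond to circles through explicit points. Its rank is zero for exactly four families of motions, whose solutions are given by explicit equations in three complex unknowns. When the relative height vectors are nonzero and not all parallel, there are at most six solutions, except for horizontal translations and carousel motions. For noisy data and formations of bounded geometry, we give a prior-free, polynomial-time estimator whose shape and path misfit is within a constant factor of the global minimum, without any excitation assumption. For tetrahedra joined at single robots, deciding whether a motion is critical is NP-hard.

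## 1 Introduction

Inter-robot angles describe the shape of a formation, and odometry describes the path of each robot in a private frame. Whether the two together fix the relative poses depends on how the robots move. We call a motion *critical* if they do not.

Related results can be divided into three classes. The first class concerns minimal or closed-form solvers, such as those of Trawny et al. (2010) and the bearing-based estimator of De et al. (2026). The second class is based on angle rigidity. It includes graphical conditions for static networks (Huang et al., 2026) and pose estimation in time-varying networks (Presenza et al., 2026). The third class is the linear localization theory of Chen et al. (2025) in the plane and of Liang et al. (2026) in 3-D, which is the closest to this paper.

Liang et al. (2026) localize four robots from three instants when a 12-by-9 matrix $Q_2$ has full column rank, and they report that they could not make this condition explicit. As an excitation condition, they require that the tetrahedra at different instants are not strongly similar. Three questions remain. Which motions make $Q_2$ singular? Which motions defeat every algorithm? Can all the other motions be localized from noisy data without an initial guess?

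We answer these questions under Assumptions 1 and 2 of Section 3, which were summarized in the abstract. The contributions are as follows.

Firstly, we give a necessary and sufficient condition for localizability, together with all the false solutions (Theorem 1).

Secondly, when the relative height vectors are nonzero and not all parallel, we show that only two kinds of motion have infinitely many solutions. All others have at most six, and six is attained (Theorem 2).

Thirdly, we make the rank condition on $Q_2$ explicit (Theorem 3). The matrix is singular for all constant-velocity flights and all constant-altitude flights. We also show that the absence of strong similarity is neither necessary nor sufficient for localizability.

Lastly, for formations of bounded geometry, we reduce the noisy fitting problem to a search in four real variables. The loss is a factor that depends only on the geometric bounds (Theorem 4). We also show that the classification extends to graphs without triangles for almost all heights (Proposition 1), and that the decision problem is NP-hard without Assumption 2 (Theorem 5).

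Several ideas come from other fields. Classifications of critical configurations are known in computer vision (Åström and Kahl, 2003; Hartley and Kahl, 2007). Our linear space $\mathcal L$ is a complex version of a space used in affine rigidity (Gortler et al., 2013). The rank-zero case parallels the theorem of Bolker and Roth (1980) on bipartite frameworks on a conic. The hypothesis of our counting lemma is the complement property of phase retrieval (Balan et al., 2006).

Section 2 formulates the problem and Section 3 presents the classification. Section 4 treats noise, Section 5 treats other sensing graphs, and Section 6 gives examples. The proofs are in the appendices.

## 2 Preliminaries and problem formulation

### 2.1 Notations

We identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$, where the second factor is vertical. There are $n\ge3$ robots and $d\ge2$ instants.

**Table 1.** Nomenclature.

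| Symbol | Meaning |
|---|---|
| $p_i[k]=(w_{ik},z_{ik})$ | Position of robot $i$ at instant $k$ |
| $W=(w_{ik})\in\mathbb C^{n\times d}$ | Horizontal motion |
| $z^\circ[k]=(z_{ik}-z_{1k})_{i}$ | Relative height vector |
| $r_i$ | Constant frame orientation of robot $i$, a unit complex number |
| $\mathcal G_k$ | Undirected sensing graph at instant $k$ |
| $\mathbf 1$, $\mathrm i$ | All-ones array, imaginary unit |

A *congruence* is a rotation about the vertical axis followed by a translation.

### 2.2 Angle and self-displacement measurements

By summing its self-displacements, robot $i$ obtains its path in its own frame,
$$U_i[k]=(u_{ik},h_{ik})=\big(\bar r_i(w_{ik}-w_{i1}),\ z_{ik}-z_{i1}\big).$$
It measures the angle between the vertical and the direction to each neighbor. For pairs of neighbors, it also measures the signed angle between the horizontal projections of the two directions. The interior angle of such a pair is a function of these measurements.

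### 2.3 Multi-robot system definition

Each $\mathcal G_k$ is connected. Any two of its edges are joined by a chain of edges in which the signed angle between consecutive edges is measured. This is automatic if each robot measures all pairs of neighbors.

A *tetrahedral system* is a fixed union of non-coplanar tetrahedra with all their angles measured, in which any two tetrahedra are joined by a chain whose consecutive members share at least two robots. This is the setting of Liang et al. (2026).

A *parallel redrawing* of $p[k]$ (Whiteley, 1996) is a configuration $x$ such that $x_j-x_i$ is a real multiple of $p_j[k]-p_i[k]$ for every edge of $\mathcal G_k$. It is *trivial* if all these multiples are equal.

### 2.4 Problem formulation

A *solution* is a motion, together with frame orientations, that produces the same measurements as the true one. Solutions that differ by a single congruence are identified. The motion is *localizable* if there is only one solution, and *critical* otherwise. The objective is to determine all solutions.

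## 3 Relative localizability theory

**Assumption 1.** a) At no instant are two neighbors, or two of the robots $1,2,3$, on a common vertical line. b) Every robot changes its horizontal position at least once.

In a tetrahedral system, condition a) only says that the signed angles are defined, since robots $1,2,3$ can be taken from one tetrahedron. Condition b) is necessary for localizability, because otherwise some $r_i$ affects no measurement.

**Assumption 2.** If $x[1],\dots,x[d]$ are parallel redrawings of $p[1],\dots,p[d]$ in which the height of each robot is independent of $k$, then every $x[k]$ is trivial.

In a redrawing of a non-degenerate triangle, the three multiples are equal. Hence every tetrahedral system satisfies Assumption 2, and so does every planar system of non-degenerate triangles joined along edges.

### 3.1 The excitation matrix

Let $\mathcal L$ be the space of arrays $F\in\mathbb C^{n\times d}$ that can be written as
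$$F_{ik}=a_iw_{ik}+t_i=\mu_kw_{ik}+s_k \quad\text{for all } i,k. \tag{1}$$
No row or column of $W$ is constant. Thus the *slopes* $a_i(F)$ and $\mu_k(F)$ are well-defined linear forms on $\mathcal L/\mathbb C\mathbf 1$. They are all equal if and only if $F\in\operatorname{span}(\mathbf 1,W)$.

The heights enter through the set of admissible scales
$$\Lambda=\big\{\lambda\in(0,\infty)^d:\ (\lambda_k-1)z^\circ[k]\text{ is independent of }k\big\}.$$
We have $\Lambda=\{\mathbf 1\}$ exactly when the vectors $z^\circ[k]$ are nonzero and not all parallel. If the altitudes are constant and not all equal, $\Lambda$ consists of the positive constant vectors. For a team in a horizontal plane, $\Lambda=(0,\infty)^d$.

**Lemma 1.** Under Assumptions 1–2, the solutions correspond bijectively to the classes $F\in\mathcal L/\mathbb C\mathbf 1$, taken up to a unit complex factor, that satisfy
$$|a_i(F)|=1\ \text{ for all } i,\qquad \big(|\mu_k(F)|\big)_k\in\Lambda. \tag{2}$$
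The solution given by $F$ has positions $\big(F_{ik},\ z_{1k}+|\mu_k(F)|(z_{ik}-z_{1k})\big)$.

Define the shape coordinates
$$\sigma_{ik}=\frac{w_{ik}-w_{1k}}{w_{2k}-w_{1k}}.$$
Let $M_i\in\mathbb C^{d\times3}$ have $k$th row $\big((1-\sigma_{ik})u_{1k},\ \sigma_{ik}u_{2k},\ \sigma_{ik}\big)$. Let $\Pi_i$ be the orthogonal projection of $\mathbb C^d$ onto the complement of $\operatorname{span}(\mathbf 1,u_i)$. The *excitation matrix* is
$$E=\sum_{i=1}^nM_i^*\Pi_iM_i\in\mathbb C^{3\times3}.$$

**Lemma 2.** Under Assumptions 1–2, $E$ is determined by the measurements, and $\ker E\cong\mathcal L/\mathbb C\mathbf 1$. In particular, $\operatorname{rank}E\le2$.

The proofs of Lemmas 1 and 2 are given in Appendix I.

### 3.2 Classification of critical motions

**Theorem 1.** Under Assumptions 1–2, $\operatorname{rank}E\le1$ if and only if there are complex numbers $a_i,t_i,\mu_k,s_k$, with the $n+d$ numbers $a_i,\mu_k$ not all equal, such that
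$$(a_i-\mu_k)\,w_{ik}=s_k-t_i\quad\text{for all } i,k. \tag{3}$$
Moreover, the following statements hold.

a) If $\operatorname{rank}E=2$, the motion is localizable.

b) If $\operatorname{rank}E=1$, the points $a_i,\mu_k$ in (3) are unique up to a common invertible complex affine map. The false solutions correspond bijectively to the circles through all the $a_i$ whose center $o$ and radius $\rho$ satisfy
$$\big(|\mu_k-o|/\rho\big)_k\in\Lambda.$$
The false horizontal positions are $((a_i-o)w_{ik}+t_i)/\rho$. In particular, if $\Lambda=\{\mathbf 1\}$, the motion is critical if and only if all the points $a_i,\mu_k$ lie on one circle.

c) We have $E=0$ if and only if $W$ belongs to a family in Table 2. The solutions then correspond bijectively to the vectors $c\in\mathbb C^3$, up to a unit factor, whose slopes in Table 2 satisfy (2). The true solution is the one whose slopes are all equal.

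**Table 2.** The motions with $E=0$. All parameters are complex, and the families may overlap.

| Family | $w_{ik}$ | $a_i$ | $\mu_k$ |
|---|---|---|---|
| Translation | $x_i+y_k$ | $c_2+c_3x_i$ | $c_1+c_3y_k$ |
| Spiral | $w_0+x_iy_k$ | $c_3+c_2/x_i$ | $c_3+c_1/y_k$ |
| Möbius | $w_0+\dfrac{q_1+q_2(x_i+y_k)+q_3x_iy_k}{x_i-y_k}$ | $\varphi(x_i)$ | $\varphi(y_k)$ |
| Two configurations | $x_i$ at some instants, $x_i'$ at the others | $\dfrac{c_2x_i'+c_3-c_1x_i}{x_i'-x_i}$ | $c_1$ and $c_2$, respectively |

Here $\varphi(x)=(c_1+2c_2x+c_3x^2)/(q_1+2q_2x+q_3x^2)$.

The proof is given in Appendix II.

**Remark 1.** When $a_i\ne\mu_k$, equation (3) reads $w_{ik}=(s_k-t_i)/(a_i-\mu_k)$, which is a matrix of divided differences in the sense of Löwner (1934). If all $a_i$ and $\mu_k$ have modulus one, this motion is critical for any $s_k$, $t_i$ and any heights. Thus critical motions exist for all $n$ and $d$, and one robot can follow an arbitrary path.

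### 3.3 The number of solutions

A *carousel* is a spiral in which all $|x_i|$ are equal and all $|y_k|$ are equal. Seen from above, the robots sit on a circle that turns about its center. A group $I$ of robots *keeps its shape* if $w_{ik}=\gamma_kx_i+y_k$ for all $i\in I$ and all $k$, with $\gamma_k\neq0$.

**Theorem 2.** Let Assumptions 1–2 hold.

a) Suppose $\Lambda=\{\mathbf 1\}$. If $W$ is a translation or a carousel, there are infinitely many solutions. Otherwise there are at most six. Six is attained with $n=3$ and $d=2$.

b) Let the heights be arbitrary. Suppose that no two robots are ever on a common vertical line, and that the team is not the union of two groups that each keep their shape. Then there are at most six solutions.

In both cases there are at most two solutions if $E\ne0$.

The proof is given in Appendix III.

### 3.4 Linear localization among four robots

For $d=3$, let $\Delta_{ik}=w_{i,k+1}-w_{ik}$. Let $N\in\mathbb C^{n\times4}$ have $i$th row
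$$\big(\Delta_{i1},\ \ \Delta_{i1}w_{i3},\ \ \Delta_{i2},\ \ \Delta_{i2}w_{i1}\big).$$

**Theorem 3.** Under Assumptions 1–2 with $d=3$, we have $\operatorname{rank}E=\operatorname{rank}N-2$.

Suppose also that the system is one non-coplanar tetrahedron, and that the matrix $[A_j,A_m]$ of Liang et al. (2026, Lemma 1) is invertible at each instant. Then their matrix $Q_2^{\mathrm T}Q_2$ is nonsingular if and only if $\det N\ne0$ and the vectors $z^\circ[1],z^\circ[2],z^\circ[3]$ are not all parallel.

The proof is given in Appendix IV. For constant velocities, the first and third columns of $N$ coincide. For constant altitudes, the height condition fails. The linear algorithm is therefore singular in both cases.

## 4 Relative localization with measurement noise

In this section, we construct one estimator for all three ranks, including motions that are close to critical.

### 4.1 The fitting problem

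Let $\beta_k^*=w_{2k}-w_{1k}$ and $\zeta_{ik}=(z_{ik}-z_{1k})/|\beta_k^*|$. The normalized shape is $S_i[k]=(\sigma_{ik},\zeta_{ik})$, so that
$$p_i[k]=p_1[k]+\big(\beta_k^*\sigma_{ik},\ |\beta_k^*|\zeta_{ik}\big). \tag{4}$$
For $K\ge2$, let $\mathcal K$ be the class of motions satisfying, for all $i$ and $k$,
$$K^{-1}\le|\beta^*_k|\le K,\qquad \|S_i[k]\|\le K,\qquad |\zeta_{2k}|\ge K^{-1}. \tag{5}$$
These bounds concern each instant separately and impose no excitation.

The data are arbitrary paths $\tilde U_i=(\tilde u_i,\tilde h_i)$ and normalized shapes $\tilde S_i=(\tilde\sigma_i,\tilde\zeta_i)$ that obey the last two bounds in (5). In a tetrahedral system, the shape at each instant is computed from the angles at that instant.

Let $\|\cdot\|_d$ denote the root mean square over the $d$ instants. The misfit of a motion $p$ is
$$D(p,\text{data})=\max_i\ \max\Big\{\|S_i-\tilde S_i\|_d,\ \min_g\|p_i-g\tilde U_i\|_d\Big\},$$
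where $g$ ranges over congruences. The same formula defines a pseudometric $D(p,p')$ between motions. The localization error is $\operatorname{dist}(p,p')=\min_g\max_i\|p_i-gp_i'\|_d$. As in optimal recovery (Micchelli and Rivlin, 1977), we measure the ambiguity of $p$ at noise level $\varepsilon$ by
$$\omega_p(\varepsilon)=\sup\{\operatorname{dist}(p,p'):\ p'\in\mathcal K,\ D(p,p')\le\varepsilon\}.$$

### 4.2 Estimation without a prior

The only unknown is the pose $\xi=(a,t,\tau)$ of robot 2, where $|a|=1$, $t\in\mathbb C$ and $\tau\in\mathbb R$. Let $\operatorname{clip}$ be the projection onto $[K^{-1},K]$, and define
$$\beta_k=a\tilde u_{2k}+t-\tilde u_{1k},\qquad \ell_k=\operatorname{clip}\frac{\tilde h_{2k}+\tau-\tilde h_{1k}}{\tilde\zeta_{2k}},$$
$$X_i[k]=\tilde U_1[k]+(\beta_k\tilde\sigma_{ik},\ \ell_k\tilde\zeta_{ik}),\qquad e_k=\frac{|\beta_k|^2-\ell_k^2}{\sqrt{|\beta_k|^2+\ell_k^2}},$$
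$$\Phi(\xi)=\max\Big\{\|e\|_d,\ \max_i\min_g\|X_i-g\tilde U_i\|_d\Big\}.$$

**Algorithm 1.**

1. Find a global minimizer $\xi$ of $\Phi$.
2. Set $\hat\beta_k=\ell_k\beta_k/|\beta_k|$, or $\hat\beta_k=\ell_k$ if $\beta_k=0$.
3. Return $\hat p_i[k]=\tilde U_1[k]+(\hat\beta_k\tilde\sigma_{ik},\ \ell_k\tilde\zeta_{ik})$. Obtain the orientations by aligning each $\tilde U_i$ with $\hat p_i$.

**Theorem 4.** For all data as in Section 4.1, Algorithm 1 can be carried out in a number of arithmetic operations polynomial in $n$ and $d$, with the output represented algebraically. It returns $\hat p\in\mathcal K$ with
$$D(\hat p,\text{data})\le5K^4\inf_{p\in\mathcal K}D(p,\text{data}). \tag{6}$$
Moreover, the following statements hold for every $p\in\mathcal K$ and $\varepsilon\ge0$.

a) If $D(p,\text{data})\le\varepsilon$, then $\operatorname{dist}(p,\hat p)\le\omega_p(6K^4\varepsilon)$.

b) At noise level $\varepsilon$, no estimator guarantees an error bound below $\omega_p(\varepsilon)/2$ on all the motions $p'\in\mathcal K$ with $D(p,p')\le\varepsilon$.

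c) If $p$ is localizable, then $\omega_p(\varepsilon)\to0$ as $\varepsilon\to0$.

The proof is given in Appendix V.

**Remark 2.** The guarantee concerns the misfit $D$, which differs from a maximum a posteriori cost. The path error includes the drift accumulated within the window. The conversion of angle errors into shape errors depends on the conditioning of the formation.

## 5 Extensions

### 5.1 The case of graphs without triangles

**Proposition 1.** Let the sensing graph be fixed and 2-edge-connected, and let $d\ge n-1$. For every horizontal motion satisfying Assumption 1, almost every choice of the heights satisfies Assumption 2 and $\Lambda=\{\mathbf 1\}$.

For such heights, a ring of robots has the same critical horizontal motions as the complete graph.

### 5.2 The case of tetrahedra sharing one robot

Under Assumptions 1–2, condition (2) involves at most three complex unknowns and one real parameter for $\Lambda$. Whether a motion with rational coordinates is critical can therefore be decided in polynomial time (Basu et al., 2006). Without Assumption 2, this is impossible unless P = NP.

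**Theorem 5.** Deciding whether a motion with rational coordinates is critical is NP-hard. This holds for three instants, constant velocities, and a ring of non-coplanar tetrahedra in which consecutive tetrahedra share one robot, with Assumption 1 satisfied.

Both results are proved in Appendix VI. The reduction follows the cycle-closing idea of Saxe (1979).

## 6 Examples

The examples concern tetrahedral systems satisfying Assumption 1.

### 6.1 Straight flight

Let $w_{ik}=x_i+kv_i$ and $d\ge3$, where $v_i$ is not a complex affine function of $x_i$. The array $F_{ik}=k$ lies in $\mathcal L$, with $a_i=1/v_i$ and $\mu_k=0$. For the first three instants, $N$ has rank three. Restriction to these instants is injective on $\mathcal L$, so $\operatorname{rank}E=1$ for every $d\ge3$. Theorem 1 gives two criteria.

- If $\Lambda=\{\mathbf 1\}$, the motion is critical exactly when the $v_i$ lie on a line that misses the origin.
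- At constant altitudes, it is critical exactly when the $1/v_i$ lie on a circle not centered at the origin.

For instance, let $v_i=b_i+\mathrm i$ with distinct real $b_i$. Then $w_{ik}-2\mathrm ik$, with the same heights, is a false solution with different relative orientations. For generic $x_i$ and heights, the geometric assumptions of Liang et al. (2026) hold, and no two instants give strongly similar tetrahedra. Their localizability theorem (their Theorem 3) therefore needs an additional hypothesis, such as the nonsingularity assumed in their Theorem 2.

### 6.2 A spinning rigid formation

Let $w_{ik}=x_iy_k$, where $y_k$ takes at least three values and $|y_k|=1$. Let the altitudes be constant, and let the $x_i$ lie on no circle or line. In the spiral row of Table 2, $|a_i|=1$ forces $c_2=0$ and $|c_3|=1$. Next, $|c_3+c_1/y_k|$ must be independent of $k$, which forces $c_1=0$. The motion is localizable although no angle ever changes.

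### 6.3 A relay maneuver

Let $n=4$ and $d=3$. Robots 1 and 2 move horizontally only in the first step, and robots 3 and 4 only in the second. Then
$$\det N=\Delta_{11}\Delta_{21}\Delta_{32}\Delta_{42}(w_{23}-w_{13})(w_{41}-w_{31})\ne0.$$
This maneuver localizes the tetrahedron for all positions and orientations allowed by Assumption 1.

## 7 Conclusion

Under Assumptions 1–2, we have classified the critical motions and their false solutions, and made the rank condition of the linear algorithm explicit. For bounded geometry, one estimator converges for every localizable motion as the noise vanishes. Frames without a common vertical direction are not covered, and the guarantees on noisy data concern a finite window.

## Appendix I: Proofs of Lemmas 1 and 2

*Lemma 1.* Let $p'=(F,z')$ be a solution. Equal self-displacements mean that $F_{ik}=a_iw_{ik}+t_i$ with $|a_i|=1$, and that $z'_{ik}=z_{ik}+\tau_i$. By Assumption 1b), the orientations $a_ir_i$ are determined by $F$.

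Equal signed angles imply that the azimuths of all edges of $\mathcal G_k$ differ from the true ones by the same amount. The angles to the vertical are unchanged. Hence, for some rotation $T_k$ about the vertical, every edge vector of $T_k^{-1}p'[k]$ is a positive multiple of the true one.

The configurations $T_k^{-1}p'[k]-p[k]$ are then parallel redrawings with heights $\tau_i$. By Assumption 2, $p'[k]$ is a translate of $\lambda_kT_kp[k]$ with $\lambda_k>0$. Thus $F\in\mathcal L$, $|\mu_k|=\lambda_k$, and $(\lambda_k-1)(z_{ik}-z_{1k})=\tau_i-\tau_1$. This proves (2), and the formula for the heights up to the constant $\tau_1$.

Conversely, let $F$ satisfy (2). The stated positions give a congruent copy of each path. At each instant they give a positively scaled congruent copy of the formation, so all measurements are reproduced. Finally, a congruence acts on $F$ by a unit factor and an additive constant. ∎

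*Lemma 2.* The angles give the edge directions at each instant up to a rotation about the vertical, which we choose arbitrarily. Consider the linear equations stating that the edges are parallel to these directions and that the heights change as measured. Rotated copies of the $p[k]$ satisfy them. By Assumption 2, all other solutions arise from these by a real scaling and a translation at each instant. Any solution that does not collapse to a point at any instant yields the true $\sigma_{ik}$. Hence $E$ is determined by the measurements.

The column conditions in (1) are equivalent to
$$F_{ik}=(1-\sigma_{ik})F_{1k}+\sigma_{ik}F_{2k}. \tag{7}$$
Normalize $F_{11}=0$. The conditions on rows 1 and 2 say that $F_{1k}=\eta_1u_{1k}$ and $F_{2k}=\eta_2u_{2k}+\eta_3$ for a unique $\eta\in\mathbb C^3$. Row $i$ is then $M_i\eta$, and its condition is $\Pi_iM_i\eta=0$. These conditions hold for all $i$ exactly when $E\eta=0$. Since $W\in\mathcal L$, the kernel is nonzero. ∎

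## Appendix II: Proof of Theorem 1

By Lemma 2, $\dim\mathcal L=4-\operatorname{rank}E$. Numbers satisfying (3) define, through (1), an element $F\in\mathcal L$ outside $\operatorname{span}(\mathbf 1,W)$, and conversely. This proves the first assertion.

a) Every class in $\mathcal L/\mathbb C\mathbf 1$ is $\alpha W$, and (2) gives $|\alpha|=1$.

b) Every class is uniquely $\alpha W+\gamma F$, with slopes $\alpha+\gamma a_i$ and $\alpha+\gamma\mu_k$. This proves the uniqueness statement. If $\gamma=0$, condition (2) gives the true solution. If $\gamma\ne0$, a unique unit factor brings the class to the form $(F-oW)/\rho$ with $\rho>0$. Condition (2) is then the stated condition on the circle.

c) Suppose that $\dim\mathcal L=4$, and choose a basis $\mathbf 1,W,F,G$. Define
$$P_{ik}=[1:w_{ik}:F_{ik}:G_{ik}]\in\mathbb P^3(\mathbb C).$$
By (1) and Assumption 1, the points of row $i$ span a line $R_i$, and those of column $k$ span a line $C_k$.

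The lines $R_1,R_2,R_3$ are pairwise skew. Indeed, a plane containing two of them gives a nonzero element of $\mathcal L$ that vanishes on two of the rows $1,2,3$. Each of its columns is an affine function vanishing at two distinct points, which is a contradiction.

Three pairwise skew lines belong to one ruling of a smooth quadric (Harris, 1992). Each $C_k$ meets this quadric in three distinct points, so it lies on the quadric. It belongs to the other ruling, since it meets both $R_1$ and $R_2$. Distinct lines $C_k$ are therefore disjoint.

There are at least two such lines, because the $P_{ik}$ span $\mathbb P^3$. Each $R_i$ meets all of them, so it equals none of them, and $P_{ik}$ is the only point of $R_i\cap C_k$. Consequently, $C_k=C_l$ implies that columns $k$ and $l$ of $W$ are equal. If there are only two distinct lines $C_k$, we obtain the last family of Table 2.

Otherwise every $R_i$ meets the quadric in three distinct points and belongs to the first ruling. Identify the quadric with $\mathbb P^1\times\mathbb P^1$, so that $P_{ik}=(x_i,y_k)$ and linear forms on $\mathbb P^3$ become bilinear forms. Then $\mathcal L$ consists of the arrays
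$$B(x_i,y_k)/B_0(x_i,y_k),$$
where $B$ is any bilinear form, and the fixed form $B_0$ vanishes at none of the points. There are two cases.

- If $B_0$ has rank one, choose affine coordinates on the two factors so that $B_0=1$. Then $w_{ik}$ is a linear combination of $1,x_i,y_k,x_iy_k$. After affine changes of $x$ and $y$, it is a translation if the last coefficient is zero, and a spiral otherwise.
- If $B_0$ has rank two, choose coordinates so that $B_0=x-y$. A simultaneous projective change of $x$ and $y$ preserves this form up to a scalar and makes all the points finite. Every bilinear form is a multiple of $x-y$ plus a symmetric form. This gives the Möbius family.

It remains to prove the converse and compute the slopes.

For translations and spirals, take $F_{ik}=c_1x_i+c_2y_k+c_3x_iy_k$. In a spiral, $x_i$ and $y_k$ are nonzero by Assumption 1. For two configurations, take $F_{ik}=c_1x_i$ and $F_{ik}=c_2x_i'+c_3$, respectively.

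For the Möbius family, take $F_{ik}=f(x_i,y_k)/(x_i-y_k)$ with $f(x,y)=c_1+c_2(x+y)+c_3xy$. We have
$$\frac{f(x,y)}{x-y}=\frac{f(x,x)}{x-y}-c_2-c_3x=\frac{f(y,y)}{x-y}+c_2+c_3y.$$
The same identities hold with $q$ in place of $c$. Since no row or column of $W$ is constant, the denominator of $\varphi$ is nonzero at every $x_i$ and $y_k$.

In all four cases, $F\in\mathcal L$ has the slopes in Table 2. Since $x_1,x_2,x_3$ are distinct, these slopes all vanish only for $c=0$. Hence $c\mapsto F$ is injective into $\mathcal L/\mathbb C\mathbf 1$, and so it is bijective and $E=0$. Lemma 1 completes the proof. ∎

## Appendix III: Proof of Theorem 2

**Lemma 3.** Let $f_1,\dots,f_m$ be linear forms on $\mathbb C^\nu$. Suppose that no nonzero vectors $c,c'$ satisfy $f_j(c)f_j(c')=0$ for all $j$. Then the equations $|f_j(c)|=1$ have at most $\binom{2\nu-2}{\nu-1}$ solutions up to a unit factor.

*Proof.* We may assume $f_1\ne0$. Let $\bar f_j$ be the form with conjugated coefficients. Let $Z\subset\mathbb P^{\nu-1}\times\mathbb P^{\nu-1}$ be the set on which $f_j(c)\bar f_j(c')$ is independent of $j$. It is a linear section of the Segre variety, whose degree is $\binom{2\nu-2}{\nu-1}$ (Harris, 1992).

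By hypothesis, $Z$ misses the hyperplane $f_1(c)\bar f_1(c')=0$, so $Z$ is finite. By Bézout's inequality, the number of irreducible components of a linear section is at most the degree (Fulton, 1998). Finally, $c\mapsto([c],[\bar c])$ maps the solutions, up to a unit factor, injectively into $Z$. ∎

We apply the lemma to $\mathcal L/\mathbb C\mathbf 1$. For $\nu=1,2,3$, the bounds are $1,2,6$. We also use the following observation.

$(\ast)$ *Let $F\in\mathcal L$ be nonconstant. If $a_i(F)=a_j(F)=0$ for two robots that are never on a common vertical line, then $\mu_k(F)\ne0$ for all $k$.*

Indeed, (1) gives $t_i-t_j=\mu_k(w_{ik}-w_{jk})$. If one $\mu_k$ vanishes, then all do, and $F_{lk}=s_k=t_i$ for all $l,k$.

*Part b).* Use the forms $a_i$. If the hypothesis of Lemma 3 fails, there are nonconstant $F,F'\in\mathcal L$ with $a_i(F)a_i(F')=0$ for all $i$. Let $I=\{i:a_i(F)=0\}$. If $|I|\ge2$, then $(\ast)$ gives $w_{ik}=(t_i-s_k)/\mu_k$ on $I$, so $I$ keeps its shape. Smaller groups do so trivially. The same holds for $F'$, and the two groups cover the team, contrary to assumption.

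*Part a).* Use all the forms $a_i$ and $\mu_k$. Suppose that the hypothesis of Lemma 3 fails for nonconstant $F,F'$. After exchanging $F$ and $F'$ if necessary, two of the robots $1,2,3$ have $a_i(F)=0$. By $(\ast)$, every $\mu_k(F)$ is nonzero, so every $\mu_k(F')$ is zero.

Thus $F'_{ik}=y_k$ with $y$ nonconstant. It follows that every $a_i(F')$ is nonzero, so every $a_i(F)$ is zero and $F_{ik}=x_i$. Each column of $W$ is now affine in $x_i$, and each row is affine in $y_k$. Interpolating from rows 1 and 2 shows that $w_{ik}$ is a linear combination of $1,x_i,y_k,x_iy_k$. Hence $W$ is a translation or a spiral, and $E=0$. For all other motions, Lemma 3 gives the claimed bounds.

A translation has the distinct solutions $c=(e^{\mathrm i\theta},1,0)$. A carousel has the distinct solutions $c=(e^{\mathrm i\theta}|y_1|,|x_1|,0)$.

For any other spiral, (2) reads
$$|c_3+c_2/x_i|=1,\qquad |c_1+c_3y_k|=|y_k|.$$
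Here $c_3\ne0$, since otherwise the motion is a carousel. Either $c_2=0$ and $|c_3|=1$, or the points $1/x_i$ lie on the circle with center $-c_3/c_2$ and radius $1/|c_2|$. Three of these points are distinct, so there are at most two pairs $(c_2,c_3)$ up to a unit factor. For each pair, $c_1$ lies on two circles with different centers. There are thus at most four solutions.

For sharpness, take a triangle graph with $d=2$ and heights such that $\Lambda=\{\mathbf 1\}$. Fix the first horizontal triangle. The solutions are the orientation-preserving placements of the second triangle with three prescribed distances between corresponding vertices. There exist two non-degenerate triangles and three positive distances with six such placements (Gosselin et al., 1992). ∎

## Appendix IV: Proof of Theorem 3

Every class in $\mathcal L/\operatorname{span}(\mathbf 1,W)$ has a unique representative whose second column is zero. Write its other columns as $F_{i1}=\mu_1w_{i1}+s_1$ and $F_{i3}=\mu_3w_{i3}+s_3$. Since $(\Delta_{i1},\Delta_{i2})\ne0$, the condition on row $i$ is
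$$\Delta_{i1}F_{i3}+\Delta_{i2}F_{i1}=0.$$
Together these conditions read $N(s_3,\mu_3,s_1,\mu_1)^{\mathrm T}=0$. Hence $\dim\mathcal L=6-\operatorname{rank}N$, and Lemma 2 gives the first claim.

For the second claim, we describe $\ker Q_2$, calling the reference robot of Liang et al. robot 1. At each instant, their angle-induced equation has rank six in nine unknowns. Its horizontal part is complex linear and is decoupled from its vertical part. Its solutions are therefore exactly the complex multiples of the true horizontal relative positions, combined with the real multiples of $z^\circ[k]$.

The system with matrix $Q_2$ imposes this equation at three instants and treats the relative orientations as free complex numbers. Consequently, a vector in its kernel consists of two independent parts:

- an array in $\mathcal L$ whose first row is zero;
- a constant height vector that is a multiple of every $z^\circ[k]$.

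The arrays of the first kind form a space of dimension $\dim\mathcal L-2$, which is zero exactly when $\det N\ne0$. The $z^\circ[k]$ are nonzero, so a nonzero vector of the second kind exists exactly when they are all parallel. ∎

## Appendix V: Proof of Theorem 4

Since $\ell_k>0$, we have
$$\big||\beta_k|-\ell_k\big|\le|e_k|\le\sqrt2\,\big||\beta_k|-\ell_k\big|. \tag{8}$$

Firstly, let $p\in\mathcal K$ have misfit $\varepsilon$. After a congruence, $\|p_1-\tilde U_1\|_d\le\varepsilon$. Choose $\xi$ so that $(a\tilde u_2+t,\tilde h_2+\tau)$ is within $\varepsilon$ of $p_2$. By (4) and (5),
$$\|\beta-\beta^*\|_d\le2\varepsilon,\qquad \big\|\tilde h_2+\tau-\tilde h_1-|\beta^*|\tilde\zeta_2\big\|_d\le(2+K)\varepsilon.$$
Clipping does not increase the distance to $|\beta_k^*|$, so $\|\ell-|\beta^*|\|_d\le2K^2\varepsilon$. Using (4) again,
$$\|X_i-p_i\|_d\le\varepsilon+K(2+2K^2)\varepsilon+K\varepsilon.$$
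Hence
$$\min_g\|X_i-g\tilde U_i\|_d\le(2+3K+2K^3)\varepsilon\le3K^3\varepsilon.$$
By (8), $\|e\|_d\le\sqrt2(2+2K^2)\varepsilon\le3K^3\varepsilon$. Thus $\min\Phi\le3K^3\varepsilon$.

Secondly, the output has the shapes $\tilde S$ and satisfies $|\hat\beta_k|=\ell_k$, so $\hat p\in\mathcal K$. By (8), $\|\hat p_i[k]-X_i[k]\|\le K|e_k|$. Therefore $D(\hat p,\text{data})\le(1+K)\min\Phi$, which gives (6).

Thirdly, we bound the cost. The function $\Phi$ is continuous, tends to infinity with $|t|$, and is constant in $\tau$ on each side of a bounded interval. Its minimum is therefore attained.

The $\tau$-axis splits into at most $2d+1$ intervals on which every $\ell_k$ is affine. On each interval, $\|e\|_d^2$ is a rational function of degree $O(d)$ with a positive denominator. By centering the paths and optimizing the rotation, we obtain
$$\min_g\|X_i-g\tilde U_i\|_d^2=H_i(\xi)-2|J_i(\xi)|,$$
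where $H_i$ is quadratic and $J_i$ is affine. The condition $\Phi^2\le y$ is thus described by $O(n)$ polynomial conditions of degree $O(d)$ in six real variables. With a fixed number of variables, minimization over such a set takes polynomially many arithmetic operations (Basu et al., 2006).

Statement a) follows from $D(p,\hat p)\le\varepsilon+5K^4\varepsilon$.

For b), the exact data of $p'$ are within $\varepsilon$ of both $p$ and $p'$. Any output on these data is at distance at least $\operatorname{dist}(p,p')/2$ from one of them. Taking the supremum over $p'$ proves the claim.

For c), the motions $p'\in\mathcal K$ with $D(p,p')\le1$ and $p_1'[1]=0$ form a compact set. Along a sequence with $D(p,p')\to0$, every limit point has the same shapes as $p$ and congruent paths. It is a solution, and hence it is congruent to $p$. ∎

## Appendix VI: Proofs of Proposition 1 and Theorem 5

*Proposition 1.* We may assume that neighbors always have different heights. Let $V_k\subset\mathbb R^n$ be the space of vectors that are the heights of a parallel redrawing at each of the first $k$ instants, with $V_0=\mathbb R^n$. For an oriented edge $e$, let $w_e,z_e,\tau_e$ denote the differences along $e$ at instant $k$.

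Suppose that $V_{k-1}$ contains a nonconstant $\tau$. Choose a cycle through an edge with $\tau_e\ne0$. If $\tau\in V_k$, closing this cycle horizontally requires
$$\sum_e\tau_ew_e/z_e=0.$$
As a function of the heights at instant $k$, the left side has a pole, because $w_e\ne0$. It is therefore nonzero almost everywhere.

By Fubini's theorem, for almost all heights the dimension drops at each instant until only the constants remain. This takes at most $n-1$ instants. A redrawing in which all heights are equal has all multiples zero, so Assumption 2 holds. Also, the $z^\circ[k]$ are nonzero and not all parallel for almost all heights. ∎

*Theorem 5.* Given nonzero integers $b_1,\dots,b_m$, it is NP-complete to decide whether a nonempty subset has sum zero. We may assume that $m\ge2$ and that the total sum is nonzero.

For $j=0,\dots,m$, place a link robot at $(b_1+\dots+b_j+k,\ 0)$, where $k=1,2,3$. For $1\le j\le m$, tetrahedron $j$ consists of link robots $j-1$ and $j$ and two new robots at
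$$\big(j\mathrm i+k/3,\ 1\big),\qquad\big(-j\mathrm i+k/(2-\mathrm i),\ 1\big).$$
A closing tetrahedron consists of link robots $m$ and $0$ and two new robots at
$$\big((m+1)\mathrm i+k/3,\ 1\big),\qquad\big(-(m+1)\mathrm i+k/2,\ 1\big).$$
All tetrahedra are non-coplanar and satisfy Assumption 1. Section 6.1 applies to each of them, because two of its robots have the same velocity and the others have different velocities.

In the closing tetrahedron, the reciprocal velocities are $1,1,3,2$. They lie on no circle, so this tetrahedron is localizable.

In each other tetrahedron, they are $1,1,3,2-\mathrm i$. They lie on exactly one circle, with center 2 and radius 1. There is thus exactly one false solution, which is congruent to $(2w_{ik}-k,\ 2z_{ik})$. It preserves all edge directions and the velocities of the link robots, and it doubles the offset between the link robots.

Consider a solution of the whole system, normalized so that link robot 0 keeps its path. By induction along the ring, every link robot keeps its velocity, and each offset $b_j$ is either kept or doubled. The closing tetrahedron forces the doubled offsets to have sum zero. Conversely, doubling any zero-sum set of offsets gives a solution. This solution is false exactly when the set is nonempty. ∎
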